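# How Many Rounds of Alternating Minimization Repair the One-Step Estimator for Unlabeled Linear Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-step estimator of Zhang and Li (2020) recovers an unknown permutation in linear regression by solving one assignment problem. Where it fails, they try refining it by alternating minimization. We count the rounds that this refinement needs. We assume an $n\times p$ Gaussian design, a fixed number $m$ of orthonormal coefficient vectors, and $\mathsf{SNR}\gg n^{4/m}$.

For $m=1$, fixed $p\ge2$, and a limiting fraction $\kappa<1$ of permuted rows, the number of rounds until exact recovery, divided by $\sqrt{n/\log n}$, converges in law to $\sqrt{\pi/2}\,\chi_{p-1}/(1-\kappa)$. We also obtain the sharp count for growing $p$, provided that $\sqrt{np^3}\log^7n$ rows are in place. For $m\ge2$, $p=n^a$ with $0<a<1$, and at most $n/4$ permuted rows, a bounded number of rounds suffices if $a<1-2/m$, while polynomially many are necessary if $a>1-2/m$.

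## 1. Introduction

We consider the model
$$Y=\Pi^\natural XB^\natural+W. \tag{1}$$
The design $X\in\mathbb R^{n\times p}$ and the responses $Y\in\mathbb R^{n\times m}$ are observed. The permutation matrix $\Pi^\natural$, the coefficients $B^\natural\in\mathbb R^{p\times m}$ and the noise $W$ are not.

The model descends from the broken sample problem (DeGroot et al., 1971). Pananjady et al. (2018) and Lufkin et al. (2024) studied its statistical limits through the maximum likelihood estimator, which is NP-hard to compute in general.

Zhang and Li (2020) showed that one linear assignment problem, with $X^\top Y$ standing in for $B^\natural$, can be enough. Their main theorem needs a large stable rank and $n\gtrsim p^4$ up to logarithms. They later reduced the exponent to $1+\varepsilon$, for stable rank above a constant depending on $\varepsilon$ (Zhang and Li, 2023). Their paper raises two questions.

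- For $m=1$ and $p>1$ the estimator fails. Their Section 3.2 tries alternating minimization, and the 2023 version reports a noiseless run that stalls. Does the refinement work, and at what cost?
- Their Remark 4 suggests that $n\asymp p$ should suffice. Does it, perhaps after a few more rounds?

### 1.1. Practical motivation

Alternating between matching and least squares is a standard heuristic for (1) and its variants (Haghighatshoar and Caire, 2018; Abid and Zou, 2018; Tsakiris et al., 2020). It is usually stopped after a fixed number of rounds, or when the iterates barely move. For $m=1$, our results show that either rule can stop a run that has almost every row wrong but is on its way to exact recovery.

### 1.2. Summary of contributions

First, for $m=1$ we prove a lower bound on the number of rounds, and an upper bound with the same leading constant. Both follow from a description of one round that holds uniformly near the truth, without sample splitting.

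Second, for $m\ge2$ we locate the exponent of $p$ at which polynomially many rounds become necessary. In particular, the suggestion $n\asymp p$ fails at every fixed rank $m\ge2$, even with $n^{o(1)}$ rounds.

*Table 1.* Rounds needed from the one-step start, under Assumption A below and with at most $n/4$ permuted rows.

| Observations | Dimension | Rounds |
|---|---|---|
| $m=1$ | $2\le p\le n^{1/3}/\log^5n$ | $\asymp\sqrt{np/\log n}$, with sharp constant |
| $m\ge3$ | $p=n^a$, $0<a<1-2/m$ | $O(1)$ |
| $m\ge2$ | $p=n^a$, $1-2/m<a<1$ | $\ge n^{\min\{a-1+2/m,\ 1-a\}-o(1)}$ |

### 1.3. Notations

Write $\ell=\log n$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The increasing rearrangement of a vector $x$ is $x^\uparrow$. The $\mathcal N(0,s^2)$ density is $\phi_s$, with $\phi=\phi_1$, and $\Phi$ is the standard normal distribution function. The number of rows moved by $\Pi^\natural$ is $h$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $m$, and "w.h.p." means with probability tending to one.

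### 1.4. Outline

Section 2 describes the procedure. Sections 3 and 4 treat $m=1$ and $m\ge2$, and Section 5 concludes. All proofs are in the appendices.

## 2. Estimator Description

The following is assumed throughout.

**Assumption A.** The matrices $X$ and $W$ are independent, with i.i.d. $\mathcal N(0,1)$ and $\mathcal N(0,\sigma^2)$ entries. The pair $(\Pi^\natural,B^\natural)$ is deterministic, $m$ is fixed, $m<p\le n/2$, and $B^{\natural\top}B^\natural=I_m$. Finally, $\mathsf{SNR}=\sigma^{-2}$ satisfies $\mathsf{SNR}/n^{4/m}\to\infty$, where $\sigma=0$ is allowed.

For $m=1$ the condition on $B^\natural$ only fixes the scale.

> **Algorithm 1 (alternating minimization).** Given $B^{(0)}$, compute for $t=1,2,\dots$
> $$\Pi^{(t)}\in\operatorname{argmax}_\Pi\langle\Pi,YB^{(t-1)\top}X^\top\rangle,\qquad B^{(t)}=X^\dagger\Pi^{(t)\top}Y,$$
> where $X^\dagger=(X^\top X)^{-1}X^\top$ and ties are broken arbitrarily.

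Multiplying an iterate by a positive number does not affect later iterates. With the *one-step start* $B^{(0)}=X^\top Y$, the first round is the estimator of Zhang and Li. We study
$$T=\inf\{t\ge1:\Pi^{(t)}=\Pi^\natural\}\in\mathbb N\cup\{\infty\}.$$

### 2.1. Computational aspects

An oracle who knows $B^\natural$ solves one assignment problem, and an oracle who knows $\Pi^\natural$ solves one least-squares problem. A round solves one of each, so $T$ measures the overhead against the benchmark used by Zhang and Li. For $m=1$ the assignment is a sort.

### 2.2. Statistical limits

Our SNR condition is the oracle threshold. When $B^\natural$ is known and $\Pi^\natural$ is uniformly random, it is both sufficient (Kunisky and Niles-Weed, 2022) and necessary (Wang et al., 2022) for exact recovery. Our lower bounds hold even without noise.

### 2.3. Insights behind the analysis

Let $m=1$ and write $\beta$ for $B$. For a unit vector $\beta$ at an acute angle to $\beta^\natural$, write
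$$\beta^\natural=\rho\beta+\theta\xi,\qquad \xi\perp\beta,\quad\|\xi\|=1,\quad\theta>0,\quad\rho=\sqrt{1-\theta^2}. \tag{2}$$
Then $u=X\beta$ and $g=X\xi$ are independent, and $x=X\beta^\natural=\rho u+\theta g$. Define
$$K(\theta)=\mathbb E\,\#\{i: u_i\text{ and }x_i\text{ have the same rank}\},\qquad v(\theta)=\theta K(\theta).$$

Let $\tilde x$ be $x$ rearranged into the order of $u$. A round moves $\beta$ along $\xi$ by about $\langle g,\tilde x-u\rangle/n$. By Stein's identity, the mean of this quantity is exactly $\theta K(\theta)/n$. So the relative progress in a round is the fraction of rows already matched correctly.

Only about $1/\theta$ rows are correct, up to a logarithm. The iterate therefore advances by roughly $1/n$ per round, starting from a distance of about $\sqrt{p/n}$. The main work is to prove this for all $\beta$ simultaneously, because every round reuses the same data.

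## 3. Single Observation Model ($m=1$)

### 3.1. The number of rounds

**Theorem 1.** *Let $m=1$ and $2\le p\le n^{1/3}$. W.h.p. the following holds uniformly over all starting points, including data-dependent ones, whose angle $\alpha_0$ with $\beta^\natural$ satisfies $\ell^7/n\le\alpha_0\le1/(p\ell^6)$:*
$$T=(1+o(1))\,\frac{\sqrt\pi}{2}\,\frac{n\alpha_0}{\sqrt{\log(n\alpha_0)}}.$$
*Moreover, for each fixed $\varepsilon>0$, every $\Pi^{(t)}$ with $t\le(1-\varepsilon)T$ agrees with $\Pi^\natural$ on only $o(n)$ rows.*

**Corollary 2.** *Let $m=1$, $p\ge2$ and $k=n-h\ge\sqrt{np^3}\,\ell^7$. From the one-step start,*
$$T=(1+o_P(1))\,\frac{\sqrt\pi}{2}\,\frac{n^{3/2}\,\chi_{p-1}}{k\sqrt{\log(n^{3/2}p^{1/2}/k)}},$$
*where $\chi_{p-1}$ has the chi distribution with $p-1$ degrees of freedom. In particular, if $p$ is fixed and $h/n\to\kappa<1$, then*
$$T\sqrt{\frac{\log n}{n}}\ \xrightarrow{\ d\ }\ \frac{\sqrt{\pi/2}}{1-\kappa}\,\chi_{p-1}.$$

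For $p=1$ and $h\le n/4$, one round suffices at high SNR (Zhang and Li, 2020, Theorem 1). A second covariate raises the count to order $\sqrt{n/\log n}$.

### 3.2. The motion in one round

Put $\theta_-=1/(n\ell^2)$ and $\theta_+=1/(p\ell^6)$. Let $\mathcal A(\beta)$ be the output of one round from $\beta$, normalized to unit length.

**Proposition 3.** *Let $m=1$ and $2\le p\le n^{1/3}$. W.h.p., every unit vector $\beta$ as in (2) with $\theta_-\le\theta\le\theta_+$ satisfies $\|\tilde x-u\|\lesssim\ell\sqrt\theta$ and*
$$\mathcal A(\beta)=\beta+\frac1n\Big(v(\theta)\,\xi+O\big(\ell^3\sqrt{p\theta}\big)\Big).$$
*Uniformly in this range, $\ell^3\sqrt{p\theta}=o(v(\theta))$. If also $n\theta\ge\ell$, then $v(\theta)=(2+o(1))\sqrt{\log(n\theta)/\pi}$.*

Each round thus points almost exactly at the truth. The delay comes from the length of the step, and it can be removed by the geometric step schedule of Goffin (1977).

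**Corollary 4.** *In the setting of Corollary 2, start from $\beta=X^\top Y/\|X^\top Y\|$ and $A=\theta_+$. While $A\ge20\theta_-$, move $\beta$ by $A/2$ in the direction of $\mathcal A(\beta)-\beta$ (if this is nonzero), normalize, and multiply $A$ by $0.6$. Then run Algorithm 1. W.h.p. this recovers $\Pi^\natural$ with $O(\log n)$ sorts in total.*

### 3.3. Prior research on the $m=1$ case

Abid and Zou (2018) and Tsakiris et al. (2020) use the same loop, and Abbasi et al. (2022) study it for structured permutations. Arthur and Vassilvitskii (2009) prove worst-case iteration lower bounds for the related iterative closest point method. Chandrasekher et al. (2021) obtain sharp rates for alternating minimization in other Gaussian models, using fresh samples in each round. We know of no published asymptotic count of rounds for (1).

Other estimators apply when $m=1$. They include robust regression when few rows are permuted (Slawski and Ben-David, 2019) and moment methods in low dimension (Gong et al., 2026). Our lower bounds concern Algorithm 1 and do not apply to them.

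Two ingredients have close precedents. The quantity $K$ concerns ranks of concomitants of order statistics, studied by David et al. (1977). The square-root scale of the distance between correlated empirical distributions appears in Ding et al. (2021) and Gong et al. (2026).

## 4. Multiple Observations Model

**Theorem 5.** *Let $m\ge2$ and $h\le n/4$, and use the one-step start.*

*(a) With the convention $1/0=\infty$, w.h.p.*
$$T\ \ge\ \frac1{\log^3n}\,\min\Big\{\frac{p}{n^{1-2/m}},\ \frac{n^2}{ph}\Big\}.$$

*(b) If $p\le n^{1-2/m-\varepsilon}$ for a fixed $\varepsilon>0$, then w.h.p. $T\le C(m,\varepsilon)$.*

### 4.1. Tightness of the bound

Together, the two parts show that $1-2/m$ is the exact exponent of $p$ at which polynomially many rounds become necessary. We do not claim that (a) gives the true order of $T$ above that exponent, or that $T$ is finite there.

### 4.2. Limits of the benefits from multiple observations

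Take $p=\lfloor cn\rfloor$ for any fixed $c\in(0,1/2]$, and let $h\le n^{1-2/m}$. Part (a) gives $T\ge n^{2/m-o(1)}$, even when $\sigma=0$. So at fixed stable rank, the sample size $n\asymp p$ suffices neither for the one-step estimator nor for $n^{o(1)}$ rounds of refinement.

Without noise, appending zero columns to $B^\natural$ changes none of the permutations $\Pi^{(t)}$. The example therefore persists for any larger number of observations. It does not address stable ranks that grow with $n$.

## 5. Conclusion

For one observation and $p$ up to about $n^{1/3}$, alternating minimization repairs the one-step estimator, but it needs order $\sqrt{np/\log n}$ rounds when $h\le n/4$. For a fixed number $m\ge3$ of observations, the range in which boundedly many rounds suffice ends at $p=n^{1-2/m+o(1)}$.

The results are asymptotic. We report no simulations and make no claim about the particular run at $n=1000$ in the source paper. The exact number of rounds above the threshold for $m\ge2$ is not determined here.

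## A. Notations and Local Convergence

Throughout, $n$ is large. Define
$$x=XB^\natural,\quad w=\Pi^{\natural\top}W,\quad y=x+w,\quad B^\circ=X^\dagger y,\quad r=y-XB^\circ .$$
Subscripts select rows. A round maps $B$ to $X^\dagger\tilde y$, where $\tilde y$ is a row permutation of $y$ closest to $XB$. In particular, $B^{(T)}=B^\circ$ whenever $T<\infty$.

Let $\mathcal E$ be the event on which the following hold.

- **(E1)** $\|x\|_\infty\le\ell/2$ and $\|w\|\le2\sigma\sqrt{nm}$.
- **(E2)** The singular values of $X$ lie within $\sqrt p+\sqrt\ell$ of $\sqrt n$.
- **(E3)** $\|X_S\|_{\rm OP}^2\lesssim p+|S|\log(en/|S|)$ for every nonempty set $S$ of rows.
- **(E4)** $\|x_i-x_j\|\ge\max\{n^{-3},10\|w_i\|,10\|r_i\|\}$ for all $i\ne j$.

The event $\mathcal E$ holds w.h.p. Conditions (E1)–(E3) follow from Facts 1 and 2 in Appendix D and union bounds. For (E4), note that given $X$, both $w_i$ and $r_i$ are centered isotropic Gaussians with variance at most $\sigma^2$. Since $\mathbb P(\|x_i-x_j\|\le s)\lesssim s^m$, the failure probability is $O(n^2\sigma^m+n^{2-3m})=o(1)$.

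On $\mathcal E$ we have $\|B^\circ-B^\natural\|\lesssim\sigma$.

**Lemma 1.** *Let $p/n\to0$, let $\delta=\delta_n\to0$, and put $\lambda=C(p/n+\delta^{1/4})$ for a large constant $C$. W.h.p., every start with $\|B^{(0)}-B^\circ\|\le\delta n^{-1/m}$ has $T\le2+4\ell/\log(1/\lambda)$.*

*Proof.* Work on $\mathcal E$ and let $\|B-B^\circ\|\le\delta n^{-1/m}$. Put $D=\tilde y-y$, and let $S$ be its set of nonzero rows. If $\tilde y_i=y_j$ with $j\neq i$, then (E4) gives $\|D_i\|\ge0.8\|x_i-x_j\|\ge8\|r_i\|$. Optimality of $\tilde y$ therefore gives
$$\|D\|^2\le2\langle D,X(B-B^\circ)\rangle-2\langle D,r\rangle\le2\langle D,X(B-B^\circ)\rangle+\tfrac14\|D\|^2 .$$
Hence
$$\|D\|\le3\|X_S\|_{\rm OP}\|B-B^\circ\|. \tag{3}$$

The expected number of rows of $x$ within $\sqrt\delta\,n^{-1/m}$ of another row is $O(n\sqrt\delta)$. So w.h.p. there are at most $n\delta^{1/3}$ such rows, and this event does not involve $B$. Every other row in $S$ contributes at least $0.64\,\delta n^{-2/m}$ to $\|D\|^2$, while $\|D\|^2\lesssim\delta^2n^{1-2/m}$ by (3). Thus $|S|\le2n\delta^{1/3}$.

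By (E2), (E3) and (3), the next iterate $B^+$ satisfies
$$\|B^+-B^\circ\|=\|X^\dagger D\|\lesssim n^{-1}\|X_S\|_{\rm OP}^2\|B-B^\circ\|\lesssim(p/n+\delta^{1/4})\|B-B^\circ\|.$$
In round $j+1$ we therefore have $\|D\|\lesssim\sqrt n\,\lambda^j$. Once $\lambda^j\le n^{-4}$, condition (E4) forces $D=0$. ∎

## B. Appendix for Section 3

### B.1. Notations

We use (2), with $\theta\in[\theta_-,\theta_+]$, and set
$$d=\tilde x-u,\qquad q=p\ell^2,\qquad\eta=\ell^2\sqrt{q\theta}=\ell^3\sqrt{p\theta}.$$
Then $q\theta\le\ell^{-4}$ and $\ell^2\sqrt{p/n}\le\eta\le1$.

For a fixed $\beta$, a statement holds *typically* if the event that it fails and $\|x\|_\infty\le\ell/2$ has probability $O(e^{-q})$. For example, $\|\rho u\|_\infty\le\ell$ typically, because $\mathbb P(\theta\|g\|_\infty>\ell/2)\le2ne^{-\ell^2/(8\theta^2)}$.

We use the following formula twice. For independent $x_i\sim\mathcal N(c_i,s^2)$, let $N(z)=\#\{j:x_j\le z\}$ and $N_i(z)=\#\{j\ne i:x_j\le z\}$. Conditioning on $x_i$ gives
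$$\mathbb E\,\#\{i:x_i=x^\uparrow_i\}=\int\psi_z\,dz,\qquad \psi_z=\sum_i\phi_s(z-c_i)\,\mathbb P(N_i(z)=i-1)\le\frac1s. \tag{4}$$
The inequality holds because $N_i=i-1$ implies $N\in\{i-1,i\}$, so the probabilities sum to at most 2.

### B.2. Outline of proof

- **Step I.** Lemma 2 evaluates the speed $v$.
- **Step II.** Lemmas 3 and 4 show that, typically, $\|d\|\lesssim\ell\sqrt\theta$ and $\langle g,d\rangle=v(\theta)+O(\eta)$.
- **Step III.** A net argument gives Proposition 3, and summing the steps gives Theorem 1.

We give the main proofs first. The lemmas are in Section B.4.

### B.3. Proofs of the main statements

**Proof of Proposition 3.** The asymptotics of $v$ are Lemma 2(b). If $n\theta\ge\ell$, then $\eta\le1=o(v)$. Otherwise $\eta\le\ell^4n^{-1/3}$, while $v\ge\ell^{-3}$ by Lemma 2(c). So $\eta=o(v)$ in both cases.

*Phase I: a fixed point.* Let $\gamma=\langle u,d\rangle/\|u\|^2$ and $d_\perp=d-\gamma u$. We examine the components of $X^\top d_\perp$.

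- The component along $\beta$ is zero.
- The component along $\xi$ is $\langle g,d\rangle-\gamma\langle g,u\rangle$. Typically $|\langle g,u\rangle|\lesssim\sqrt q\,\|u\|$, so the second term is $O(\sqrt q\,\|d\|)$.
- The restriction of $X$ to $\{\beta,\xi\}^\perp$ is independent of $(u,g)$. So the remaining components typically have norm $O(\sqrt q\,\|d\|)$.

By Lemmas 3 and 4, typically
$$\|d\|\lesssim\ell\sqrt\theta,\qquad X^\top d_\perp=v\xi+O(\eta). \tag{5}$$
On $\mathcal E$ we have $n(X^\top X)^{-1}=I+O(\sqrt{p\ell/n})$ in operator norm. Also $v\lesssim\sqrt\ell$ and $\tilde x=(1+\gamma)u+d_\perp$. Hence (5) implies
$$X^\dagger\tilde x=(1+\gamma)\beta+n^{-1}\big(v\xi+O(\eta)\big),\qquad|\gamma|\lesssim n^{-1/2}. \tag{6}$$

Call an index $i$ *nearly tied* if $|u_i-u_j|\le2n^{-9}$ for some $j\ne i$. If more than $3q$ indices are nearly tied, then there are at least $q$ disjoint such pairs. This has probability at most $(2n^{-7})^q$.

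*Phase II: all points.* Take an $n^{-10}$-net of the admissible unit vectors, of size at most $(3n^{10})^p=e^{o(q)}$. W.h.p., every net point satisfies (5) and (6) and has at most $3q$ nearly tied indices.

Given $\beta$, let $\beta'$ be the nearest net point, and mark its quantities with primes. Then $\|u-u'\|\le n^{-9}$. Since $\tilde x$ is a closest rearrangement of $x$ to $u$, we get $\|d\|\le\|d'\|+n^{-9}\lesssim\ell\sqrt\theta$. It follows that $\|\tilde x-\tilde x'\|\lesssim\ell\sqrt\theta$.

Only nearly tied indices of $u'$ can change rank, so $\tilde x-\tilde x'$ has at most $3q$ nonzero entries. By (E2) and (E3),
$$\|X^\dagger(\tilde x-\tilde x')\|\lesssim n^{-1}\sqrt{q\ell}\cdot\ell\sqrt\theta\le\eta/n.$$
By Lemma 2(a), replacing $(\beta',v(\theta'),\xi')$ by $(\beta,v(\theta),\xi)$ in (6) costs $O(n^{-5})$.

By (E4), $y$ and $x$ have the same order. Therefore $\|X^\dagger(\tilde y-\tilde x)\|\lesssim\sigma\le n^{-2}$, and (6) holds for $X^\dagger\tilde y$ at $\beta$, with $\gamma'$ in place of $\gamma$. Dividing by $1+\gamma'$ gives $\beta+n^{-1}(v\xi+O(\eta))$. Since $\xi\perp\beta$, this vector has norm $1+O(\eta/n)$, and normalizing proves the claim. ∎

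**Proof of Theorem 1.** Let $\alpha_t$ be the angle between $\beta^{(t)}$ and $\beta^\natural$, and let $R=n\alpha_0$. By Proposition 3, $\mathcal A(\beta)$ lies within $O(\eta/n)$ of $\cos(v/n)\beta+\sin(v/n)\xi$. This point is on the arc from $\beta$ to $\beta^\natural$, because $v/n\le\theta$. So, as long as $\sin\alpha_t\ge\theta_-$,
$$n\alpha_{t+1}=n\alpha_t-(1+o(1))\,v(\sin\alpha_t).$$
The run has four phases.

1. While $n\alpha_t\ge R/\log R$, each decrement is $(2+o(1))\sqrt{(\log R)/\pi}$. This phase lasts $(1+o(1))\frac{\sqrt\pi}{2}R/\sqrt{\log R}$ rounds.
2. While $n\alpha_t\ge2\ell$, each decrement is at least 1. This takes at most $R/\log R$ further rounds.
3. While $\sin\alpha_t\ge\theta_-$, each decrement is at least $\ell^{-3}/2$. This takes $O(\ell^4)$ further rounds.
4. Lemma 1, applied to the normalized iterate with $\delta=1/\ell$, finishes in $O(\ell)$ rounds.

Since $R\ge\ell^7$, the first phase dominates. Recovery cannot precede the end of that phase, because $\beta^\circ$ has angle $O(\sigma)$ with $\beta^\natural$. This proves the formula for $T$.

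For the last claim, note that slabs in $\mathbb R^p$ have VC dimension $O(p)$. Hence w.h.p., for every unit vector $b$, only $o(n)$ rows satisfy $|X_ib|\le1/\ell$. Apply this with $b$ parallel to $\beta^\natural-\beta$.

A correctly matched row has $d_i=X_i(\beta^\natural-\beta)$, and $\|\beta^\natural-\beta\|\ge\theta$. So the number of correct rows is at most
$$o(n)+\ell^2\|d\|^2/\theta^2=o(n)+O(\ell^4/\theta).$$
This is $o(n)$ throughout the first phase, where $n\theta\gtrsim\ell^6$. ∎

**Proof of Corollary 2.** The component of $X^\top Y$ along $\beta^\natural$ is $x^\top\Pi^\natural x+x^\top W$. It has mean $k$ and variance $O(n)$. Given $Y$, the orthogonal component is $\mathcal N(0,\|Y\|^2I_{p-1})$. Thus
$$\tan\alpha_0=(1+o_P(1))\sqrt n\,\chi_{p-1}/k .$$
Both $\chi_{p-1}/\sqrt p$ and its reciprocal are bounded in probability. The assumption on $k$ therefore gives $p\le n^{1/3}$ and, w.h.p., $n^{-2/3}\le\alpha_0\le\theta_+$. Theorem 1 now applies. ∎

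**Proof of Corollary 4.** We show that $\theta\le A$ throughout the loop. It holds initially by the preceding proof.

If $\theta\ge\theta_-$, the direction of the move is $\xi+o(1)$. The moved vector is then within $|A/2-\theta|+o(A)\le0.6A$ of $\beta^\natural$. If $\theta<\theta_-\le A/20$, the same bound follows from the triangle inequality. In both cases, the sine of the new angle is at most $0.6A$.

After $O(\ell)$ steps we have $\theta<20\theta_-$, and Lemma 1 applies with $\delta=1/\ell$. ∎

### B.4. Supporting lemmas

**Lemma 2.** *For $0<\theta\le\ell^{-6}$ the following hold.*

*(a) $K$ is nonincreasing, $|K'(\theta)|\lesssim n/\theta$, and $v(\theta)\lesssim\sqrt\ell$.*

*(b) Uniformly for $\theta\ge\ell/n$, we have $v(\theta)=(2+o(1))\sqrt{\log(n\theta)/\pi}$.*

*(c) For $\theta\ge\theta_-$, we have $v(\theta)\ge\ell^{-3}$.*

*Proof.* (a) Let $f_{ij}$ indicate that coordinate $i$ has rank $j$, so that $K=\sum_{i,j}\mathbb Ef_{ij}(u)f_{ij}(x)$. Hermite expansion gives $K=\sum_{l\ge0}c_l\rho^l$, with $c_l\ge0$ and $\sum_lc_l=n$. Since $l\rho^{l-1}\le1/(1-\rho)$, the first two claims follow.

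Now condition on $u$, relabel so that $\mu=\rho u$ is increasing, and use (4) with means $\mu_i$ and $s=\theta$. Then $v=\int\theta\,\mathbb E\psi_z\,dz$. Bounding the probabilities in (4) by 1 gives $\mathbb E\psi_z\le n\phi(z)$, so
$$\theta\,\mathbb E\psi_z\le\min\{1,\lambda_z\},\qquad\lambda_z=n\theta\phi(z). \tag{7}$$
Integrating proves the third claim.

(b) Define $L>0$ by $\lambda_L=1$, so that $L\sim\sqrt{2\log(n\theta)}$. By (7), the region $|z|>L-1$ contributes $O(1)$ to $v$. It therefore suffices to show that $\theta\,\mathbb E\psi_z\to\phi(0)$ along every sequence of admissible $(\theta,z)$ with $|z|\le L-1$.

Along such a sequence, $\lambda_z\to\infty$. Moreover, the $\mathcal N(0,\rho^2)$ density is $(1+o(1))\phi(z)$ on $[z-2\ell\theta,z+2\ell\theta]$.

Let $a$ and $a_i$ be the mass functions of $N=N(z)$ and $N_i(z)$ given $u$, and let $V=\operatorname{Var}(N\mid u)$. There are $(2+o_P(1))\lambda_z$ means within $\theta$ of $z$, so $V\to\infty$ in probability.

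The characteristic function of $a_i$ has modulus at most $\exp(-2(V-\frac14)\sin^2(\omega/2))$ at frequency $\omega$. For large $V$, Fourier inversion gives
$$|a(i)-a_i(i-1)|\le|a_i(i)-a_i(i-1)|\lesssim1/V.$$
Use this bound when $|i-\mathbb E(N\mid u)|\le V^{3/4}$. For the other indices, use $a_i(i-1)\le a(i-1)+a(i)$ and Chebyshev's inequality. With the convention $\mu_0=-\infty$, we obtain
$$\theta\psi_z=\mathbb E\big[\phi\big((z-\mu_N)/\theta\big)\mid u\big]+O(V^{-1/4}). \tag{8}$$

Fix $\varepsilon\in(0,1)$ and let $H_\pm=\#\{j:\mu_j\le z\pm\varepsilon\theta\}$. In the original labeling, $H_\pm-N$ is a sum of i.i.d. terms in $\{0,\pm1\}$. Its mean is
$$n\big[\Phi((z\pm\varepsilon\theta)/\rho)-\Phi(z)\big]=(\pm\varepsilon+o(1))\lambda_z .$$
A term is nonzero only if $|\mu_j-z|\le\theta(1+|g_j|)$. Separating the case $|g_j|>\ell$ shows that the variance is $O(\lambda_z)$.

Hence $H_-<N<H_+$ w.h.p., which implies $|\mu_N-z|\le\varepsilon\theta$. Bounded convergence in (8) proves (b).

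(c) For $\theta\ge\ell/n$, use (b). For smaller $\theta$, monotonicity gives $v(\theta)\ge\theta K(\ell/n)\ge n\theta/\ell\ge\ell^{-3}$. ∎

**Lemma 3.** *Typically, $\|d\|=\|x^\uparrow-u^\uparrow\|\lesssim\ell\sqrt\theta$.*

*Proof.* We first show that if $b\sim\mathcal N(c,s^2I_n)$, with $c\in[-\ell,\ell]^n$ and $n^{-2}\le s\le1$, then
$$\mathbb E\|b^\uparrow-\mathbb Eb^\uparrow\|^2\lesssim\ell^2s. \tag{9}$$

Resample one coordinate $b_j$. The other coordinates cut the segment between its old and new values into pieces. The squared change in $b^\uparrow$ is the sum of the squared lengths of these pieces. This equals twice the area of the set of pairs $z<z'$ that lie in a common piece.

Put $\pi_j=\mathbb P(b_j\in[z,z'])$. The Efron–Stein inequality bounds the left side of (9) by
$$2\iint_{z<z'}\sum_j\mathbb P(b_j<z)\,\mathbb P(b_j>z')\prod_{i\ne j}(1-\pi_i)\,dz\,dz'.$$
By Gaussian tails, the part outside $[-2\ell,2\ell]^2$ is $O(ns^2e^{-\ell^2/4})$.

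Averaging the inequality $\Phi(1-\Phi)\le2\phi$ over $[z,z']$ gives $\mathbb P(b_j<z)\mathbb P(b_j>z')\le2s\pi_j/(z'-z)$. The sum $\sum_j\pi_j\prod_{i\ne j}(1-\pi_i)$ is the probability that $[z,z']$ contains exactly one point, so it is at most $\min\{1,n(z'-z)/s\}$. The integrand is thus at most $2\min\{s/(z'-z),n\}$, and (9) follows.

Now write $u=c+sg_1$ and $x=c+sg_2$, where $c\sim\mathcal N(0,\rho I_n)$, the vectors $g_1,g_2$ are independent standard Gaussians, and $s^2=1-\rho\in[\theta^2/2,\theta^2]$. Typically $\|c\|_\infty\le\ell$.

Given $c$, the vectors $u^\uparrow$ and $x^\uparrow$ have the same mean. Sorting is 1-Lipschitz, so by (9) and Fact 1, each is typically within $O(\ell\sqrt\theta+\theta\sqrt q)=O(\ell\sqrt\theta)$ of that mean. ∎

**Lemma 4.** *Typically, $\langle g,d\rangle=v(\theta)+O(\eta)$.*

*Proof.* Relabel so that $\mu=\rho u$ is increasing. Then $d=x^\uparrow-u$.

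*Phase I: discrete labels.* We insert a lattice-valued variable between $\mu$ and $x$, using the Gaussian smoothing device familiar from lattice cryptography (Regev, 2009). Let $\Gamma=(\theta/\ell)\mathbb Z$ and $\tau=\theta/\sqrt2$. For all $c\in\mathbb R$ and $s\ge\theta/2$, Poisson summation gives
$$\frac\theta\ell\sum_{z\in\Gamma}\phi_s(z-c)=1+O(e^{-\ell^2}). \tag{10}$$

Given $u$, draw independent labels $\zeta_i\in\Gamma$ with weights proportional to $\phi_\tau(\zeta_i-\mu_i)$. Set $x=\zeta+\tau f$, where $f$ is an independent standard Gaussian vector, and set $g=(x-\mu)/\theta$. We have
$$\phi_\tau(\zeta_i-\mu_i)\,\phi_\tau(x_i-\zeta_i)=\phi_\theta(x_i-\mu_i)\,\phi_{\theta/2}\big(\zeta_i-\tfrac{x_i+\mu_i}2\big). \tag{11}$$
By (10) and (11), the new density of $(u,x)$ is within a factor $1+O(ne^{-\ell^2})$ of the old one. So we may work under the new law, and Lemma 3 remains valid.

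Call $j$ an *outlier* if $|\zeta_j-\mu_j|>\ell\theta$, and let $M=\sum_{\text{outliers}}|\zeta_j-\mu_j|/\theta$. Gaussian tails give $\mathbb Ee^M\le2$. So typically $M\le q$, and hence $\|\zeta\|_\infty\le2\ell$.

Let $P$ be the orthogonal projection that averages the coordinates sharing a label. Typically $\operatorname{rank}P\lesssim\ell^2/\theta$. Decompose
$$\langle g,d\rangle=\underbrace{\langle g-\sqrt2f,d\rangle}_{\mathcal T_1}+\sqrt2\,\underbrace{\langle(I-P)f,d\rangle}_{\mathcal T_2}+\sqrt2\,\underbrace{\langle Pf,d\rangle}_{\mathcal T_3}.$$

*Phase II: bounding $\mathcal T_1$.* Given $(u,x)$, the vector $d$ is fixed, and the variables
$$g_i-\sqrt2f_i=\tfrac2\theta\big(\zeta_i-\tfrac{x_i+\mu_i}2\big)$$
are independent. By (10), (11) and completing the square, each has moment generating function $e^{t^2/2}(1+O(e^{-\ell^2}))$, uniformly in $t$. So typically $|\mathcal T_1|\lesssim\sqrt q\,\|d\|\lesssim\eta$.

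*Phase III: bounding $\mathcal T_2$.* Permuting $f$ within a label class permutes $x$, and therefore leaves $d$ unchanged. Condition on $(u,\zeta)$ and on the unordered values of $f$ in each class. Then $d$ is fixed, and $f$ is permuted uniformly and independently within the classes. In particular, $\mathbb E(\mathcal T_2\mid u,\zeta)=0$.

Let $\bar f$ be $f$ with its entries clipped to $[-\ell,\ell]$. Its conditional mean is $P\bar f$. Applying Fact 3 to the positive and negative parts of $d$ shows that, typically, $|\langle(I-P)\bar f,d\rangle|\lesssim\ell\sqrt q\,\|d\|$.

The function $\|f-\bar f\|$ is 1-Lipschitz in $f$ and has median zero, so it is typically $O(\sqrt q)$. Together, these bounds give $|\mathcal T_2|\lesssim\ell\sqrt q\,\|d\|\lesssim\eta$.

*Phase IV: concentration of $\mathcal T_3$ given the labels.* Let
$$\Psi=\mathbb E\big[\#\{i:x_i=x_i^\uparrow\}\mid u,\zeta\big].$$
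Almost everywhere, $\partial d_i/\partial f_i=\tau\,\mathbb 1\{x_i=x_i^\uparrow\}$. Gaussian integration by parts therefore gives
$$\mathbb E(\mathcal T_3\mid u,\zeta)=\mathbb E(\langle f,d\rangle\mid u,\zeta)=\tau\Psi .$$

Write $\mathcal T_3=\frac\tau4(U_+^2-U_-^2)$, where $U_\pm=\|P(f\pm d/\tau)\|$. Given $(u,\zeta)$, both $U_\pm$ are 2-Lipschitz in $f$. By Fact 1, typically
$$|U_\pm^2-\mathbb E(U_\pm^2\mid u,\zeta)|\lesssim\sqrt q\,U_\pm+q.$$
Also, typically, $U_\pm\lesssim\sqrt{\operatorname{rank}P}+\sqrt q+\|d\|/\tau\lesssim\ell/\sqrt\theta$. Hence $\sqrt2\,\mathcal T_3=\theta\Psi+O(\eta)$.

*Phase V: concentration of $\Psi$.* By (4), with means $\zeta_i$ and $s=\tau$, we have $\Psi=\int\psi_z\,dz$ and $\theta\psi_z\le2$. Let $\psi_z'$ be the same expression computed from only the pairs $(\mu_j,\zeta_j)$ with $|\mu_j-z|\le2\ell\theta$, renumbered in increasing order of $\mu_j$. Then $\theta\psi'_z\le2$ as well. Put $\Psi'=\int_{-3\ell}^{3\ell}\psi'_z\,dz$.

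Call $z$ *good* if $|z-\mu_j|>2|\zeta_j-\mu_j|$ for every outlier $j$. The remaining $z$ have measure at most $4\theta M$. If $z$ is good, every discarded pair has $\zeta_j$ on the same side of $z$ as $\mu_j$, at distance at least $\ell\theta$.

The event $N_i(z)=i-1$ says that
$$\#\{j<i:x_j>z\}=\#\{j>i:x_j\le z\}.$$
For a retained index $i$, a discarded pair affects this event only if $x_j$ falls on the other side of $z$. This has probability at most $e^{-\ell^2}$. A discarded index $i$ has $\theta\phi_\tau(z-\zeta_i)\le e^{-\ell^2}$. So $\theta|\psi_z-\psi'_z|\lesssim n^2e^{-\ell^2}$ for good $z$. Consequently, when $\|\zeta\|_\infty\le2\ell$,
$$\theta|\Psi-\Psi'|\le8\theta M+n^{-5}. \tag{12}$$
The right side is typically $O(\eta)$.

Before relabeling, the pairs $(\mu_j,\zeta_j)$ are i.i.d. Replace their number by a Poisson variable with mean $n$, and cut the $\mu$-axis into intervals of length $\ell\theta$. The configurations in different intervals are then independent. Only $O(1/\theta)$ intervals affect $\Psi'$, and changing one of them changes $\theta\Psi'$ by at most $10\ell\theta$.

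By McDiarmid's inequality, $\theta\Psi'$ is within $O(\ell\sqrt{q\theta})$ of a constant, except with probability $2e^{-2q}$. Conditioning the Poisson variable to equal $n$ multiplies this probability by $O(\sqrt n)\le e^q$. Since $0\le\theta\Psi'\le12\ell$, we conclude that, with exactly $n$ pairs, typically $\theta\Psi'=\theta\,\mathbb E\Psi'+O(\eta)$.

Finally, except with probability $O(n^{-10})$ we have $M=0$ and $\|\zeta\|_\infty\le2\ell$. Since $\Psi\le n$, inequality (12) gives $\theta\,\mathbb E\Psi'=\theta\,\mathbb E\Psi+O(n^{-5})$. The density comparison in Phase I gives $\mathbb E\Psi=K(\theta)+O(n^{-5})$. Therefore, typically, $\theta\Psi=v(\theta)+O(\eta)$. ∎

## C. Appendix for Section 4

**Proof of Theorem 5.** Complete $B^\natural$ to an orthogonal matrix $[B^\natural\ Q]$. Put $Z=XQ$, $H=Z^\top Y$ and $k=n-h$. The matrix $Z$ is independent of $(x,Y)$, and
$$X^\top Y=B^\natural(x^\top Y)+QH .$$
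Second moments give
$$x^\top Y=kI+O_P(\sqrt n),\qquad Y^\top Y=n\big(I+O_P(n^{-1/2}+\sigma)\big),\qquad\|H\|=O_P(\sqrt{np}).$$

*Part (b).* We may assume $\varepsilon\le1/m$. The bounds above give
$$\|X^\top Y/k-B^\circ\|=O_P\big(\sqrt{p/n}+\sigma\big)=O_P(n^{-1/m-\varepsilon/2}).$$
Lemma 1 with $\delta=n^{-\varepsilon/4}$ now bounds $T$ by a constant.

*Part (a).* We may assume $p\ge\ell^3n^{1-2/m}$, since otherwise the bound is below 1.

*Step I: the initial fitted values are nearly Gaussian.* Given $Y$, the rows of $H$ are i.i.d. $\mathcal N(0,Y^\top Y)$. Hence $H^\top H=np\,(I+O_P(p^{-1/2}+\sigma))$.

Let $P_Y$ project onto the columns of $Y$. Given $(x,Y)$, the matrix $(I-P_Y)Z$ is independent of $H$. On an enlarged probability space, there is therefore a standard Gaussian $n\times m$ matrix $G$, independent of $(x,Y,H)$, such that
$$XX^\top Y=x(x^\top Y)+Y(Y^\top Y)^{-1}H^\top H+(I-P_Y)G(H^\top H)^{1/2}.$$
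Using $\|Y-x\|=O_P(\sqrt h+\sigma\sqrt n)$ and $\|P_YG\|=O_P(1)$, we obtain
$$XX^\top Y=(k+p)x+\sqrt{np}\,G+E,\qquad\|E\|=O_P\big(n+\sigma n^{3/2}+p\sqrt h\big).$$

Put $c=\sqrt{(k+p)^2+np}\asymp n$, and rescale the start to $B^{(0)}=X^\top Y/c$. Then $XB^{(0)}=x'+E/c$, where $x'$ is a standard Gaussian matrix.

Let $F(B)=\min_\Pi\|Y-\Pi XB\|^2$. Apply Fact 4 to $x$ and to $x'$, and use the triangle inequality for the Wasserstein distance. No independence between $x$ and $x'$ is needed. Since $n\sigma^2\le n^{1-4/m}$, this gives
$$F(B^{(0)})=O_P\big(\ell^2n^{1-2/m}+p^2h/n^2\big). \tag{13}$$

*Step II: a small objective limits the distance traveled.* We use the standard descent inequality. Pythagoras' theorem in the least-squares step gives
$$F(B^{(t-1)})-F(B^{(t)})\ge\|X(B^{(t)}-B^{(t-1)})\|^2 .$$
If $T<\infty$, summing over $t\le T$ and applying the Cauchy–Schwarz inequality yields
$$T\,F(B^{(0)})\ge\|X(B^\circ-B^{(0)})\|^2 .$$

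W.h.p., $\|B^{(0)}-B^\circ\|\ge\|H\|/c-O(\sigma)\gtrsim\sqrt{p/n}$, because $\sigma\ll n^{-1/m}\le\sqrt{p/n}$. By (E2), it follows that $T\,F(B^{(0)})\gtrsim p$. Combining this with (13) proves (a), with the extra factor $\ell$ absorbing the $O_P$ constant. ∎

## D. Useful Facts

The Efron–Stein, McDiarmid and VC inequalities, together with Facts 1 and 2, can be found in Boucheron et al. (2013) and Vershynin (2018).

**Fact 1.** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It deviates from its mean by more than $Lt$ with probability at most $2e^{-t^2/2}$. The same tail bound holds around its median.

**Fact 2.** A standard Gaussian $a\times b$ matrix has operator norm at most $\sqrt a+\sqrt b+t$, except with probability $e^{-t^2/2}$. If $a\ge b$, its smallest singular value is at least $\sqrt a-\sqrt b-t$, except with the same probability.

**Fact 3.** Let $f\in[-\ell,\ell]^n$ be obtained from a fixed vector by independent uniform permutations within disjoint blocks. Its coordinates are negatively associated (Joag-Dev and Proschan, 1983). Hoeffding's bound therefore applies: for every fixed vector $c$ with nonnegative entries,
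$$\mathbb P\big(|\langle f-\mathbb Ef,c\rangle|>t\ell\|c\|\big)\le2e^{-t^2/2}.$$

**Fact 4 (Ledoux, 2017; Ledoux and Zhu, 2021).** Consider the empirical measure of $n$ independent standard Gaussian vectors in $\mathbb R^m$. Its expected squared 2-Wasserstein distance to $\mathcal N(0,I_m)$ is $O(\log^2n/n)$ for $m=2$, and $O(n^{-2/m})$ for fixed $m\ge3$.
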